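# A short proof of the convergence rate of smoothing splines under rotated lattice basis selection

Claude

*Autonomous unpublished manuscript*

**Summary**

Diao, Ai, Tian and Yu showed, under six regularity conditions, that a smoothing spline in dimension $p\ge2$ keeps the full-basis convergence rate when enough basis functions are drawn from the cells of a rotated lattice. We derive their theorem from two elementary lemmas. One compares the estimator with the interpolant of the true function, and the other is a second-moment bound obtained by symmetry. The proof uses no lattice geometry, no theory of the full-basis estimator and no exponential inequality, and it covers the algorithm's random deletion step. We read their Lipschitz condition with one constant for all products of eigenfunctions, and show that the theorem fails if the constants are unrestricted. Because a common constant forces the function space to be finite-dimensional, we also give a version, with the same proof, in which the constants grow at a controlled rate.

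**KEYWORDS:** Basis selection, Convergence rate, Rotated lattice, Smoothing spline, Symmetrization

## 1 | INTRODUCTION

Suppose that we observe

$$y_i=\eta_0(\boldsymbol x_i)+\epsilon_i,\qquad i=1,\ldots,N.\tag{1}$$

The covariates are independent with a common density $f_X$ on $\mathcal X\subseteq[0,1]^p$. The errors are independent of one another and of the covariates, with mean zero and variance $\sigma^2<\infty$. The function $\eta_0$ belongs to a reproducing kernel Hilbert space $\mathcal H$, and a smoothing spline estimates it by minimizing

$$N^{-1}\sum_{i=1}^N\{y_i-\eta(\boldsymbol x_i)\}^2+\lambda J(\eta),\tag{2}$$

where $J$ is a squared seminorm. Basis selection lowers the cost of this minimization from $O(N^3)$ to $O(Nn^2)$ by keeping only $n$ of the $N$ kernel basis functions.

Several selection rules have been studied. Gu and Kim (2002) sampled the basis functions uniformly, and Ma, Huang, and Zhang (2015) stratified by the response. Meng, Zhang, Zhang, Zhong, and Ma (2020) used space-filling designs, and Meng, Yu, Chen, Zhong, and Ma (2021) stratified along a Hilbert curve. Diao, Ai, Tian, and Yu (2023) introduced rotated lattice-based basis selection (RBS). Their main theorem gives the rate $O_P(N^{-1}\lambda^{-1/r}+\lambda^d)$ under six conditions when $\lambda\to0$ and $n^{1+2/p}\lambda^{2/r}\to\infty$. Here $r$ describes the eigenvalues of $J$, and $d$ the smoothness of $\eta_0$.

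The customary proof of such a theorem goes through the full-basis estimator (Gu & Kim 2002; Gu 2013, Chapter 9; Ma et al. 2015). One finds its rate by a linear approximation, projects it onto the selected space, bounds the projection error, and compares the projection with the restricted estimator. For stratified rules, a bound on the cell diameters and a numerical integration lemma are added; see Lemmas 4.1 and C.1 of Meng et al. (2021). Diao et al. adopt the conditions of that paper and supply the diameter bound for their lattice. We have not seen their supplementary proof, so our comparison is with this line of argument.

The same estimator is known in machine learning as the Nyström method. Rudi, Camoriano, and Rosasco (2015) bound its error directly for uniform and leverage score sampling. They use operator inequalities and exponential concentration, with a Bernstein condition on the noise and no unpenalized subspace. Filipovic and Tissot-Daguette (2026, Proposition 3.9) express the restricted solution as a best approximation to the full one, which leaves the error of the full solution to be bounded separately.

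This paper makes three contributions. First, we remove the full-basis estimator from the argument. Projecting $\eta_0$ instead, we obtain the error bound from one normal equation, for all $d\in[1,2]$ at once. Second, we remove the geometry of the cells. One symmetry argument handles any partition of the data, together with the random deletion of surplus points. Third, we determine how the Lipschitz condition has to be read, and relax it so that infinite-dimensional spaces are covered.

The devices that we combine have earlier sources. The bound on the interpolation error is the Aubin–Nitsche doubling argument, as used by Schaback (1999) and Sloan and Kaarnioja (2023, Theorem 1). Comparing quadratic forms through products of eigenfunctions comes from Gu and Kim (2002) and Gu (2013). Nearest neighbour control variates are known to give the integration rate $n^{-1/2-1/p}$ for independent samples (Leluc, Portier, Segers, & Zhuman 2023; see also Blanchet, Chen, Lu, & Ying 2023). Symmetrization with a second sample goes back to Vapnik and Chervonenkis (1971), and the packing bound for nearest neighbours is classical (Biau & Devroye 2015). We prove each step in the form needed.

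Section 2 fixes the notation. Section 3 describes the algorithm and states the theorem and the two lemmas. Section 4 examines the Lipschitz condition and is not used in the proof of the theorem. Section 5 concludes, and the proofs follow in the supporting information.

## 2 | SMOOTHING SPLINES ON A SELECTED BASIS

Write $\mathcal H=\mathcal N_J\oplus\mathcal H_J$, where $\mathcal N_J$ is the finite-dimensional null space of $J$. Its orthogonal complement $\mathcal H_J$ has inner product $J(\cdot,\cdot)$ and reproducing kernel $G_J$. Given selected covariates $\boldsymbol x_1^*,\ldots,\boldsymbol x_n^*$, the restricted estimator $\tilde\eta$ is any minimizer of (2) over

$$\mathcal H_S=\mathcal N_J\oplus\operatorname{span}\{G_J(\boldsymbol x_i^*,\cdot):1\le i\le n\}.$$

For a scalar or vector-valued function $f$, put

$$Pf=\int_{\mathcal X} f(\boldsymbol x)f_X(\boldsymbol x)\,d\boldsymbol x,\qquad P_Nf=N^{-1}\sum_{i=1}^Nf(\boldsymbol x_i).$$

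Let $\Lambda(f,g)=P(fg)$ and $\Lambda(f)=P(f^2)$. The error is measured by

$$\|f\|_\lambda^2=(\Lambda+\lambda J)(f).$$

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the norm of $\ell^2$. Constants denoted by $c$ or $c_p$ may change between lines, and $c_p$ depends only on $p$.

## 3 | BASIS SELECTION AND ITS CONVERGENCE RATE

### 3.1 | The rotated lattice

RBS uses the Voronoi cells of the lattice $\{l\boldsymbol aM_LR:\boldsymbol a\in\mathbb Z^p\}$. Here $M_L$ is the generator used by He (2017), with $|\det M_L|=(p+1)^{-1/2}$, the matrix $R$ is orthogonal, and $l>0$ is a scale. The initial scale $l=n^{-1/p}(p+1)^{1/(2p)}$ gives cells of volume $1/n$. Diao et al. use this construction for $2\le p\le22$. We allow any fixed $p\ge2$ and take $n\ge2$.

### 3.2 | The selection algorithm

**Step 1.** Assign the covariates to cells. Change $l$, if necessary, until the number $\hat n$ of non-empty cells satisfies $|\hat n-n|\le0.1n$.

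**Step 2.** Draw one covariate uniformly from each non-empty cell, independently across cells.

**Step 3.** If $\hat n>n$, delete $\hat n-n$ of the draws uniformly at random. If $\hat n<n$, add $n-\hat n$ of the other covariates uniformly at random. Minimize (2) over the resulting space $\mathcal H_S$.

Call this estimator $\tilde\eta_R$. Let $N_i$ be the number of covariates in the $i$-th non-empty cell, and put $\kappa=\max_i nN_i/N$.

### 3.3 | Theoretical analysis

The conditions are those of Diao et al. (2023).

**Condition 1.** $\Lambda$ is completely continuous with respect to $J$, with eigenfunctions satisfying $\Lambda(\phi_\gamma,\phi_\mu)=\delta_{\gamma\mu}$ and $J(\phi_\gamma,\phi_\mu)=\rho_\gamma\delta_{\gamma\mu}$.

**Condition 2.** There are $\beta>0$ and $r>1$ such that $\rho_\gamma>\beta\gamma^r$ for all large $\gamma$.

**Condition 3.** The variances $\operatorname{var}\{\phi_\gamma(\boldsymbol x)\phi_\mu(\boldsymbol x)\}$ are bounded by a constant $C$.

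**Condition 4.** The products $\phi_\gamma\phi_\mu$ are Lipschitz on $\mathcal X$ with a common constant $B$.

**Condition 5.** $\kappa=O_P(1)$.

**Condition 6.** $n^{1+2/p}=O(N)$.

Condition 1 has its usual meaning (Gu 2013, Section 9.1): $\Lambda+J$ is an equivalent squared norm on $\mathcal H$, and the $\phi_\gamma$ are a complete orthogonal system for it. The reading of Condition 4 is justified in Section 4.

**Theorem 1** (Diao et al. 2023). *Let $M^2=\sum_\gamma\rho_\gamma^d\Lambda(\eta_0,\phi_\gamma)^2$ be finite for some $d\in[1,2]$, and let Conditions 1–6 hold. If $\lambda\to0$ and $n^{1+2/p}\lambda^{2/r}\to\infty$, then*

$$(\Lambda+\lambda J)(\tilde\eta_R-\eta_0)=O_P(N^{-1}\lambda^{-1/r}+\lambda^d).\tag{3}$$

*For $\lambda\asymp N^{-r/(dr+1)}$, this rate is $O_P(N^{-dr/(dr+1)})$.*

To state the lemmas, note that the functions $e_\gamma=(1+\lambda\rho_\gamma)^{-1/2}\phi_\gamma$ form an orthonormal basis of $(\mathcal H,\|\cdot\|_\lambda)$. By Condition 2, as $\lambda\to0$,

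$$D_\lambda:=\sum_\gamma\Lambda(e_\gamma)=\sum_\gamma\frac1{1+\lambda\rho_\gamma}\le c+\int_0^\infty\frac{dt}{1+\lambda\beta t^r}=O(\lambda^{-1/r}).\tag{4}$$

Collect their products in one vector,

$$F(\boldsymbol x)=\big(e_\gamma(\boldsymbol x)e_\mu(\boldsymbol x)\big)_{\gamma,\mu}.$$

Point evaluation is continuous on $\mathcal H$, so $|F(\boldsymbol x)|=\sum_\gamma e_\gamma(\boldsymbol x)^2$ is finite. Moreover $P|F|=D_\lambda$, so $PF$ is well defined in $\ell^2$. Put

$$\Delta_1=|P_NF-PF|,\qquad \Delta_2=\operatorname{dist}\big(P_NF,\ \operatorname{span}\{F(\boldsymbol x_i^*):1\le i\le n\}\big).$$

Finally, let $Z(f)=N^{-1}\sum_i\epsilon_if(\boldsymbol x_i)$. The norm of this functional on $(\mathcal H,\|\cdot\|_\lambda)$ is $\zeta=\{\sum_\gamma Z(e_\gamma)^2\}^{1/2}$.

The first lemma is deterministic and holds for any selected points.

**Lemma 1.** *Assume Conditions 1 and 2, and $M<\infty$ for some $d\in[1,2]$. If $\Delta_1\le1/4$ and $\Delta_2\le1/4$, then*

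$$\|\tilde\eta-\eta_0\|_\lambda\le\tfrac43\zeta+6M\lambda^{d/2}.$$

The second lemma concerns only the random selection.

**Lemma 2.** *Let $p\ge2$. Fix the covariates and any partition of them into $\hat n$ non-empty cells, with $|\hat n-n|\le0.1n$. If $F$ is Lipschitz with constant $K$, then Steps 2 and 3 give*

$$E\Delta_2^2\le c_p\,\kappa^2K^2n^{-1-2/p}.$$

Theorem 1 follows from these lemmas by Markov's inequality. The same lines prove a more general statement.

**Theorem 2.** *Let $p\ge2$, and replace Step 1 by any partition of the observations, possibly data-dependent, into $\hat n$ non-empty cells with $|\hat n-n|\le0.1n$. Assume Conditions 1–3 and 5, and $M<\infty$ for some $d\in[1,2]$. Suppose that $\phi_\gamma\phi_\mu$ is Lipschitz with constant $B_{\gamma\mu}$, and put*

$$K_\lambda^2=\sum_{\gamma,\mu}\frac{B_{\gamma\mu}^2}{(1+\lambda\rho_\gamma)(1+\lambda\rho_\mu)}.$$

*If $\lambda\to0$, $N\lambda^{2/r}\to\infty$ and $K_\lambda^2=o(n^{1+2/p})$, then the resulting estimator satisfies (3).*

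## 4 | THE LIPSCHITZ CONDITION AND EXAMPLES

### 4.1 | Two readings of Condition 4

The wording in Diao et al. (2023) could be taken to let $B$ depend freely on $\gamma$ and $\mu$. The theorem does not hold under that reading.

**Proposition 1.** *Theorem 1 becomes false, already for $p=2$, if Condition 4 only requires each product $\phi_\gamma\phi_\mu$ to be Lipschitz.*

A common constant, on the other hand, is very restrictive.

**Proposition 2.** *Conditions 1 and 4, with a common constant $B$, imply that $\mathcal H$ is finite-dimensional.*

Our proof makes no use of this finiteness. It therefore also gives Theorem 2, which applies to infinite-dimensional spline spaces such as the following one.

### 4.2 | Periodic splines

Take uniform covariates on $[0,1]^p$ and the periodic Sobolev penalty

$$J(f)=\sum_{\boldsymbol k\in\mathbb Z^p}\|\boldsymbol k\|^{2s}|\hat f(\boldsymbol k)|^2,\qquad 2s>p+2.$$

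The eigenfunctions are the real trigonometric functions, and the $\gamma$-th has frequency of order $\gamma^{1/p}$. Thus Conditions 1–3 hold with $r=2s/p$, and we may take $B_{\gamma\mu}=c(\gamma^{1/p}+\mu^{1/p})$. Splitting the sum at $\gamma=\lambda^{-1/r}$ gives

$$K_\lambda^2\le cD_\lambda\sum_\gamma\frac{\gamma^{2/p}}{1+\lambda\rho_\gamma}=O(\lambda^{-(2+2/p)/r}).$$

The requirement on $K_\lambda$ in Theorem 2 therefore holds when $n\lambda^{2(p+1)/\{r(p+2)\}}\to\infty$. We do not claim that this size of $n$ is necessary.

## 5 | CONCLUSION AND DISCUSSION

The RBS theorem rests on two approximations to one vector: $P_NF$ is close to its expectation, and it is close to the span of the selected values of $F$. Second moments give both, and one normal equation turns them into the convergence rate.

The shape of the cells plays no part. For example, splitting the observations at random into $n$ groups whose sizes differ by at most one gives $\kappa\le2$, and Step 2 then produces a simple random sample. Under the hypotheses of Theorem 1, uniform basis selection thus attains (3) with the same $n$. Explaining the numerical advantage of RBS reported by Diao et al. would require a finer analysis than this rate bound.

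## SUPPORTING INFORMATION

Sections S1–S3 prove Theorems 1 and 2. Section S4 proves the two propositions.

### S1 | Proof of Lemma 1

For $f=\sum_\gamma a_\gamma e_\gamma$, put $A_f=(a_\gamma a_\mu)_{\gamma,\mu}$. Then $f(\boldsymbol x)^2=\langle A_f,F(\boldsymbol x)\rangle$ and $|A_f|=\|f\|_\lambda^2$. If $f$ vanishes at the selected points, $A_f$ is orthogonal to every $F(\boldsymbol x_i^*)$. The bounds on $\Delta_1$ and $\Delta_2$ therefore give

$$|P_N(f^2)-\Lambda(f)|\le\tfrac14\|f\|_\lambda^2\qquad\text{for all }f\in\mathcal H,\tag{5}$$

$$P_N(f^2)\le\tfrac14\|f\|_\lambda^2\qquad\text{if }f(\boldsymbol x_1^*)=\cdots=f(\boldsymbol x_n^*)=0.\tag{6}$$

Put $b=M\lambda^{d/2}$. Since $t^2/(1+t)\le t^d$ for $t\ge0$ and $d\in[1,2]$, the Cauchy–Schwarz inequality gives

$$|\lambda J(\eta_0,f)|\le\Big\{\sum_\gamma\frac{(\lambda\rho_\gamma)^2}{1+\lambda\rho_\gamma}\Lambda(\eta_0,\phi_\gamma)^2\Big\}^{1/2}\|f\|_\lambda\le b\|f\|_\lambda.\tag{7}$$

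Let $\eta_S$ be the orthogonal projection of $\eta_0$ onto $\mathcal H_S$ in $\mathcal H$, and let $h=\eta_0-\eta_S$. Then $h\in\mathcal H_J$, and $J(h,f)=0$ for all $f\in\mathcal H_S$. In particular,

$$h(\boldsymbol x_i^*)=J\big(h,G_J(\boldsymbol x_i^*,\cdot)\big)=0.$$

By (5) and (6), $\Lambda(h)\le\frac12\|h\|_\lambda^2$. Hence

$$\|h\|_\lambda^2\le2\lambda J(h)=2\lambda J(\eta_0,h)\le2b\|h\|_\lambda,$$

so $\|h\|_\lambda\le2b$.

Now let $g=\tilde\eta-\eta_S\in\mathcal H_S$. We have $y_i-\tilde\eta(\boldsymbol x_i)=\epsilon_i+h(\boldsymbol x_i)-g(\boldsymbol x_i)$ and $J(\tilde\eta,g)=J(g)+J(\eta_0,g)$. The derivative of (2) at $\tilde\eta$ in the direction $g$ vanishes, which says that

$$P_N(g^2)+\lambda J(g)=Z(g)+P_N(hg)-\lambda J(\eta_0,g).$$

By (5), the left side is at least $\frac34\|g\|_\lambda^2$. Also $P_N(h^2)\le\frac14\|h\|_\lambda^2$ and $P_N(g^2)\le\frac54\|g\|_\lambda^2$, so $|P_N(hg)|\le\|h\|_\lambda\|g\|_\lambda$. With (7), the right side is at most $(\zeta+3b)\|g\|_\lambda$. Thus $\|g\|_\lambda\le\frac43\zeta+4b$, and the lemma follows from $\tilde\eta-\eta_0=g-h$. ∎

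### S2 | Proof of Lemma 2

Number the cells in uniformly random order. Let $w_i=N_i/N\le\kappa/n$, and let $\boldsymbol z_i,\boldsymbol z_i'$ be two uniform draws from cell $i$, all draws being independent given the order. The joint law of the triples $(w_i,\boldsymbol z_i,\boldsymbol z_i')$ is unchanged by permuting the triples, or by swapping the two draws within one triple.

Put $m=\min(n,\hat n)$. We may take $\boldsymbol z_1,\ldots,\boldsymbol z_m$ to be the draws retained by the algorithm. Let $\mathcal V=\operatorname{span}\{F(\boldsymbol z_j):j\le m\}$; any points added in Step 3 only enlarge this span. Given the order and the $\boldsymbol z_i$, the sum $\sum_iw_iF(\boldsymbol z_i')$ has mean $P_NF$. By Jensen's inequality,

$$E\Delta_2^2\le E\operatorname{dist}\Big(\sum_{i=1}^{\hat n}w_iF(\boldsymbol z_i'),\ \mathcal V\Big)^2.$$

Split the indices into three blocks: the first $\lfloor m/2\rfloor$, the next $\lceil m/2\rceil$, and the remaining $\hat n-m\le0.1n$. By the triangle inequality, it suffices to bound the sum over one block $I$.

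Give each $i\in I$ a retained partner $j(i)$, equal to $i$ if $i\le m$ and to $i-m$ otherwise. Call $\boldsymbol z_j$ an *anchor* if $j\le m$ and $j$ is not a partner. There are at least $\lfloor m/2\rfloor$ anchors. Let $t(\boldsymbol x)$ be the anchor nearest to $\boldsymbol x$, with ties broken by index, and put $\tilde F(\boldsymbol x)=F(\boldsymbol x)-F(t(\boldsymbol x))$. Up to an element of $\mathcal V$, the sum $\sum_{i\in I}w_iF(\boldsymbol z_i')$ equals

$$\sum_{i\in I}U_i,\qquad U_i=w_i\tilde F(\boldsymbol z_i')-w_{j(i)}\tilde F(\boldsymbol z_{j(i)}).$$

For a single $i$, the symmetries above let us exchange $(w_i,\boldsymbol z_i')$ with $(w_{j(i)},\boldsymbol z_{j(i)})$ without changing the joint law. This reverses the sign of $U_i$ and fixes the anchors and all the other summands. Hence $E\langle U_i,U_k\rangle=0$ for $i\ne k$, and the two terms of $U_i$ have the same law. It follows that

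$$E\Big|\sum_{i\in I}U_i\Big|^2\le\frac{4\kappa^2K^2}{n^2}\sum_{i\in I}E\|\boldsymbol z_{j(i)}-t(\boldsymbol z_{j(i)})\|^2.\tag{8}$$

Take any $q\ge2$ points of the unit cube, and let $s_1,\ldots,s_q$ be their nearest neighbour distances. The open balls of radii $s_k/2$ about these points are disjoint and lie in a cube of side $1+\sqrt p$. Thus $\sum_ks_k^p\le c_p$, and since $p\ge2$,

$$q^{-1}\sum_ks_k^2\le\Big(q^{-1}\sum_ks_k^p\Big)^{2/p}\le c_p\,q^{-2/p}.$$

Apply this to $\boldsymbol z_{j(i)}$ together with the anchors. These points are exchangeable, and there are at least $m/2\ge0.45n$ of them. So each expectation on the right of (8) is at most $c_pn^{-2/p}$. As $I$ has at most $n$ elements, the lemma follows. ∎

### S3 | Proofs of Theorems 1 and 2

Assume the hypotheses of Theorem 2. Independence, Condition 3 and (4) give

$$E\zeta^2=\frac{\sigma^2D_\lambda}{N}=O(N^{-1}\lambda^{-1/r}),\qquad E\Delta_1^2=\frac1N\sum_{\gamma,\mu}\operatorname{var}(e_\gamma e_\mu)\le\frac{CD_\lambda^2}{N}\to0.$$

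The map $F$ is Lipschitz with constant $K_\lambda$. Applying Lemma 2 conditionally on the data and the partition, we obtain for every $T>0$

$$\Pr(\Delta_2>1/4)\le\Pr(\kappa>T)+16c_pT^2K_\lambda^2n^{-1-2/p}.$$

The last term tends to zero, so $\Pr(\Delta_2>1/4)\to0$ by Condition 5. Lemma 1 therefore applies with probability tending to one. Since $\zeta^2=O_P(N^{-1}\lambda^{-1/r})$, it yields (3). This proves Theorem 2.

Under the hypotheses of Theorem 1, take $B_{\gamma\mu}=B$. Then

$$K_\lambda^2=B^2D_\lambda^2=O(\lambda^{-2/r})=o(n^{1+2/p}),$$

and Condition 6 gives $N\lambda^{2/r}\to\infty$. So (3) holds. When $\lambda\asymp N^{-r/(dr+1)}$, both of its terms have order $N^{-dr/(dr+1)}$. ∎

### S4 | Proofs of the propositions

**Proof of Proposition 1.** We construct a space containing narrow bumps that the selected points miss. Let the covariates be uniform on $[0,1]^2$.

*The space.* Choose a smooth function $u$ with compact support in $(1/4,1/2)^2$, such that $\int u^2=1$ and $\int u(x_1,x_2)\,dx_2=0$ for every $x_1$. For $k\ge1$, put

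$$u_k(\boldsymbol x)=2^ku\big(2^k\{\boldsymbol x-(\tfrac12,\tfrac12)\}\big).$$

The supports $S_k$ of these functions are disjoint and have area at most $4^{-k}$. Also $P(u_k^2)=1$ and $P(u_k^4)=c\,4^k$.

Let $\mathcal E_k$ be spanned by $u_k$ and $2^k-1$ of the functions $\sqrt2\cos(2\pi2^jx_1)$, $j\ge1$, using disjoint sets of cosines for different $k$. These functions and the constant $1$ are orthonormal. Let $\mathcal H$ consist of the sums $f=a+\sum_kf_k$, with $a\in\mathbb R$ and $f_k\in\mathcal E_k$, for which

$$J(f)=\sum_k16^k\Lambda(f_k)<\infty.$$

Give it the squared norm $a^2+J(f)$. Since $\sup|f_k|\le c\,2^k\Lambda(f_k)^{1/2}$, this is a reproducing kernel Hilbert space. Conditions 1 and 2 hold with $r=4$.

Choose the eigenfunctions in $\mathcal E_k$ by applying to its given basis a normalized Hadamard matrix, whose entries are $\pm2^{-k/2}$. The bump part of each eigenfunction has fourth moment $4^{-k}P(u_k^4)=c$. The cosine part also has bounded fourth moment. Indeed, $2^i+2^j$ determines $\{i,j\}$, so for real $a_j$,

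$$\int_0^1\Big|\sum_ja_j\exp(2\pi\mathrm i\,2^jx)\Big|^4dx\le2\Big(\sum_ja_j^2\Big)^2.$$

Thus Condition 3 holds. Each product of eigenfunctions is smooth, hence Lipschitz.

*The parameters.* Take

$$\eta_0=\sum_kk^{-1}4^{-k}u_k,\qquad d=1,\qquad\lambda=N^{-4/5},\qquad n=\lceil N^{1/4}\rceil.$$

Then $M^2=\sum_kk^{-2}<\infty$, Condition 6 holds, and $n^2\lambda^{1/2}\to\infty$. The asserted rate is $N^{-4/5}$.

The initial cells have area $1/n$ and diameter $O(n^{-1/2})$. So $n+O(\sqrt n)$ of them meet the square, and all but $O(\sqrt n)$ of these lie inside it. By Chebyshev's inequality, with probability $1-O(n^2/N)$ every cell count is within $N/(2n)$ of its mean. On this event, for large $N$, Step 1 accepts the initial lattice and $\kappa\le3/2$. Hence Condition 5 holds.

*The error.* Choose $k$ with $4^k\asymp N^{1/3}$. For large $N$, only interior cells meet $S_k$, and the draw from a non-empty interior cell is uniform on that cell. In Step 3, each remaining observation is added with conditional probability at most $n/N$. So the probability that a selected point lies in $S_k$ is at most $2n4^{-k}+o(1)$, which tends to zero.

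If no selected point lies in $S_k$, the reproducing property gives $\Lambda(u_k,f)=16^{-k}J(u_k,f)=0$ for all $f\in\mathcal H_S$. With probability tending to one, therefore,

$$\Lambda(\tilde\eta_R-\eta_0)\ge\Lambda(\eta_0,u_k)^2=k^{-2}16^{-k}\asymp N^{-2/3}(\log N)^{-2}.$$

This is not $O_P(N^{-4/5})$. ∎

**Proof of Proposition 2.** Suppose that there are infinitely many eigenfunctions. Each product $\phi_\gamma\phi_\mu$ has mean $0$ or $1$ and Lipschitz constant $B$, so it is bounded by $1+B\sqrt p$ in absolute value. By the Arzelà–Ascoli theorem, $\phi_\gamma^2$ converges uniformly along a subsequence to some $\psi$ with $P\psi=1$.

Along this subsequence $P(\psi\phi_\gamma^2)\to P(\psi^2)\ge1$, so we can fix $\mu$ with $P(\psi\phi_\mu^2)>0$. Along a further subsequence, $\phi_\gamma\phi_\mu$ converges uniformly to some $\chi$, and $P(\chi^2)=P(\psi\phi_\mu^2)>0$. But Bessel's inequality gives

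$$P(\chi^2)=\lim_\gamma P(\phi_\gamma\cdot\phi_\mu\chi)=0,$$

a contradiction. ∎

## References

Biau, G., & Devroye, L. (2015). *Lectures on the nearest neighbor method*. Springer.

Blanchet, J., Chen, H., Lu, Y., & Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. *arXiv:2305.16527*.

Diao, H., Ai, M., Tian, Y., & Yu, J. (2023). Efficient basis selection for smoothing splines via rotated lattices. *Stat*, *12*.

Filipovic, D., & Tissot-Daguette, V. (2026). A kernel framework for linear operator equations. *arXiv:2611.31626*.

Gu, C. (2013). *Smoothing spline ANOVA models* (2nd ed.). Springer.

Gu, C., & Kim, Y.-J. (2002). Penalized likelihood regression: General formulation and efficient approximation. *Canadian Journal of Statistics*, *30*(4), 619–628.

He, X. (2017). Rotated sphere packing designs. *Journal of the American Statistical Association*, *112*(520), 1612–1622.

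Leluc, R., Portier, F., Segers, J., & Zhuman, A. (2023). Speeding up Monte Carlo integration: Control neighbors for optimal convergence. *arXiv:2305.06151*.

Ma, P., Huang, J. Z., & Zhang, N. (2015). Efficient computation of smoothing splines via adaptive basis sampling. *Biometrika*, *102*(3), 631–645.

Meng, C., Yu, J., Chen, Y., Zhong, W., & Ma, P. (2021). Smoothing splines approximation using Hilbert curve basis selection. *arXiv:2109.11727*.

Meng, C., Zhang, X., Zhang, J., Zhong, W., & Ma, P. (2020). More efficient approximation of smoothing splines via space-filling basis selection. *Biometrika*, *107*(3), 723–735.

Rudi, A., Camoriano, R., & Rosasco, L. (2015). Less is more: Nyström computational regularization. *arXiv:1507.04717*.

Schaback, R. (1999). Improved error bounds for scattered data interpolation by radial basis functions. *Mathematics of Computation*, *68*, 201–216.

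Sloan, I. H., & Kaarnioja, V. (2023). Doubling the rate: Improved error bounds for orthogonal projection with application to interpolation. *arXiv:2308.06052*.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, *16*(2), 264–280.
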